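# WHICH METRICS CAN BE OPTIMAL FOR THE NEAREST NEIGHBOR CLASSIFIER?

Claude

*Autonomous unpublished manuscript*

For smooth classification problems in $\mathbb R^n$, Snapp and Venkatesh found that the best weighted $L^p$-metric for nearest neighbor classification is asymptotically Euclidean. Here the posterior probabilities are only assumed measurable, and all metrics that can take the place of the Euclidean one are identified. A norm is asymptotically optimal for some problem whose risk converges with exponent $q/n$, $0\le q\le2$, if and only if it embeds isometrically in $L_q$. Thus every norm on $\mathbb R^3$ is optimal for some problem, while for $n\ge4$ an $L^p$-metric has this property exactly when $p\le2$. The cost of using a weighted Euclidean metric regardless is also determined sharply.

*Key words and phrases.* Nearest neighbor classifier, finite-sample risk, isometric embedding, Schoenberg's problem.

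## 1. Introduction

The nearest neighbor classifier gives an input vector the label of the closest of $m$ labeled reference vectors. Its only design parameter is the metric. The limiting risk $R_\infty$ of Cover and Hart [4] is the same for all norms on $\mathbb R^n$, but the finite-sample risk $R_m$ is not. For smooth distributions, Snapp and Venkatesh [19] expanded $R_m-R_\infty$ in powers of $m^{-1/n}$. From the coefficient of $m^{-2/n}$ they concluded that the best weighted $L^p$-metric approaches a weighted Euclidean one.

This conclusion depends on smoothness. If one class occupies a cube, the $L^1$-metric can be better than every other norm (Example 2). We therefore ask the inverse question: *which metrics are asymptotically optimal for at least one problem?* We keep the mixture density smooth but allow arbitrary measurable posterior probabilities. The risk then need not have an expansion, or even a leading term.

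Say that a problem has exponent $q\in[0,2]$ if $q/n$ is the polynomial order at which $R_m-R_\infty$ decays. Under the conditions of Section 4, our main result is the equivalence

$$
\|\cdot\|\text{ is asymptotically optimal for some problem of exponent }q
\iff(\mathbb R^n,\|\cdot\|)\text{ embeds in }L_q. \tag{1}
$$

The endpoint $q=2$ gives the weighted Euclidean metrics. As $q$ decreases the class grows, but for $n\ge4$ it never includes an $L^p$-metric with $p>2$.

Two further theorems complement (1). First, there is a single problem for which every norm is optimal along some sequence of sample sizes. The obstruction in (1) thus concerns all large sample sizes together. Second, we find the sharp factor by which a metric can outperform all weighted Euclidean metrics. Uniformly in the dimension, it is at most $2\sqrt e/\pi\approx1.05$ for $q=1$, and its largest value over all $q$ is numerically about $1.109$.

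We know of no earlier study of the inverse question. Previous analyses of the coefficients of the risk [5, 18, 19] assume smoothness, while bounds under weaker assumptions [3, 14] concern rates and do not rank norms. The closest ideas come from convex geometry. Lutwak [15], Grinberg and Zhang [7] and Yaskin and Yaskina [20] related embedding in $L_q$ to the comparison of centroid bodies, and our Lemma 4 is a version of their results. Lutwak, Yang and Zhang [16] and Haddad and Ludwig [8] found the norm that minimizes a homogeneous Sobolev energy of a given function. Koldobsky [13] proved that a norm admitting a nonconstant continuous positive definite function embeds in $L_0$, and we borrow his device of averaging over dilations. The main new step here is the Proposition of Appendix B. It converts a comparison of centroid bodies into a comparison of risks with no regularity assumption on the labels.

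Section 2 describes the metrics and Section 3 the risk. The theorems are stated in Section 4, and the sharp constant is tabulated in Section 5. Section 6 lists what remains open. Appendix A contains lemmas, Appendix B the proof of the Main Theorem, and Appendix C the remaining proofs.

## 2. The nearest neighbor classifier

Let $n\ge2$, and let $\mathbb S$ be the Euclidean unit sphere. A *gauge* is a continuous, even function on $\mathbb R^n$ that is homogeneous of degree one and positive away from the origin. We identify a gauge $\|\cdot\|_K$ with its unit ball $K$. Given reference vectors $X^1,\dots,X^m$, the classifier assigns to $x$ the label of the vector that minimizes $\|X^i-x\|_K$.

Scaling a gauge does not change the classifier, so we require $\operatorname{vol}K=1$. Let $\mathscr K$ be the set of these gauges, with the topology of uniform convergence on $\mathbb S$. Up to scale it contains all norms, as well as the fractional $L^p$ distances, $0<p<1$, advocated in [1]. Write $B_p\in\mathscr K$ for the normalized $L^p$-ball, and

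$$V_{n,p}=\frac{(2\Gamma(1+1/p))^n}{\Gamma(1+n/p)}$$

for the volume of the unit $L^p$-ball. Weighted $L^p$-metrics correspond to linear images of $B_p$.

**2.1. Embeddings.** Put $\ell_q(r)=r^q$ for $q>0$ and $\ell_0(r)=\log r$. The gauge $K$ *embeds in* $L_q$ if, for some probability measure $\nu$ on $\mathbb S$,

$$
\int_{\mathbb S}\ell_q(|x\cdot\theta|)\,d\nu(\theta)\quad\text{is constant on }\partial K. \tag{2}
$$

The integral then equals $c\|x\|_K^q$ if $q>0$, and $\log\|x\|_K+c$ if $q=0$. For $q>0$ this is Lévy's criterion for isometric embedding in the Lebesgue space. For $q=0$ it is the definition of Kalton, Koldobsky, Yaskin and Yaskina [9]. The property is invariant under linear maps, and for $q=2$ it characterizes ellipsoids.

The following facts are known.

- For $0<q\le2$, the ball $B_p$ embeds in $L_q$ exactly when $q\le p\le2$, or when $n=2$, $2<p\le\infty$ and $q\le1$. This includes the solution of Schoenberg's problem [10, 17]; see [12, Chapter 6].
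- Every three-dimensional normed space embeds in $L_0$. So does every finite-dimensional subspace of $L_p$, $0<p\le2$ [9, Corollary 4.3 and Theorem 6.7].
- For $n\ge4$ and $2<p\le\infty$, the ball $B_p$ does not embed in $L_0$. This combines [9, Theorem 6.3] with [11, Theorems 3 and 4].

## 3. The finite-sample risk

The labeled reference vectors and the labeled test vector $X$ are independent and identically distributed, and there are finitely many classes. Let $f$ be the density of $X$, and let $P(x)=(P_l(x))_l$ be the vector of posterior probabilities. If $X'$ is the nearest neighbor of $X$, the probability of error is $R_m(K)=1-\mathbb E[P(X)\cdot P(X')]$.

Put $u=P-(1,0,\dots,0)$, $v=1-|P|^2$ and $R_\infty=\mathbb Ev(X)$. Then

$$
E_m(K):=R_m(K)-R_\infty=\tfrac12\mathbb E|u(X')-u(X)|^2+\tfrac12\mathbb E[v(X')-v(X)]. \tag{3}
$$

Throughout, $t=m^{-1/n}$. Ties have probability zero, and the pair $(X,(X'-X)/t)$ has density

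$$
p_m(x,z)=f(x)f(x+tz)\bigl(1-\psi(x,t\|z\|_K)\bigr)^{m-1},\qquad \psi(x,r)=\int_{x+rK}f. \tag{4}
$$

Call $K$ *asymptotically optimal* if there are gauges $K_m\to K$ such that

$$R_m(K_m)\le R_m(J)+o(m^{-2/n})\qquad\text{for every }J\in\mathscr K.$$

If risk minimizers converge, their limit has this property. The definition does not require minimizers to exist.

By a *uniform problem* we mean a two-class problem in which $f=1$ on $[-\frac12,\frac12]^n$ and $\eta=P_2$ has compact support in the open cube. For these, Lemma 1 below gives

$$
E_m(J)=\int\gamma(tz)e^{-\|z\|_J^n}dz+O(t^2),\qquad\gamma(z)=\int|\eta(x+z)-\eta(x)|^2dx. \tag{5}
$$

We often use two elementary facts. If $F$ is homogeneous of degree $d>-n$, then

$$
\int F(z)e^{-\|z\|_J^n}dz=\Gamma(2+d/n)\int_JF. \tag{6}
$$

If $F$ is a strictly increasing function and $J\ne K$, then

$$
\int_JF(\|x\|_K)\,dx>\int_KF(\|x\|_K)\,dx \tag{7}
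$$

whenever the integrals are finite, because $J\setminus K$ and $K\setminus J$ have equal positive volume.

**Example 1** (A smooth problem). Take a uniform problem in which $\eta\not\equiv0$ is smooth and depends only on $|Ax|$, with $A$ nonsingular. Then $\int\nabla\eta\nabla\eta^T$ is a positive multiple of $A^TA$. Lemma 1(b) gives $E_m(J)\sim c\,m^{-2/n}\int_J|Ax|^2dx$ with $c>0$. By (7), the weighted Euclidean norm $|Ax|$ is the unique asymptotically optimal gauge.

**Example 2** (A sharp boundary). Let $\eta$ be the indicator of $[-a/2,a/2]^n$, where $a<1$. Then $\gamma(z)=2a^{n-1}\|z\|_1+O(|z|^2)$, so

$$E_m(J)=2a^{n-1}\Gamma(2+1/n)\,m^{-1/n}\int_J\|x\|_1\,dx+O(m^{-2/n}).$$

Now $B_1$ is the unique asymptotically optimal gauge.

## 4. Main results

Call a problem *rough* if $u$ is not in the Sobolev space $W^{1,2}(\mathbb R^n)$.

**Conditions.**

C1. The density $f$ has bounded support, and $u=0$ outside a compact set $T$.

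C2. The density $f$ is positive and infinitely differentiable in a neighborhood of $T$.

C3. Either the problem is rough, or the matrix

$$
H=\frac{\Gamma(2+2/n)}2\int_T\Bigl[f^{1-2/n}\sum_l\nabla P_l\nabla P_l^T-\frac{n+2}{2n}\,v\,\nabla\bigl(f^{-2/n}\nabla f\bigr)\Bigr]dx \tag{8}
$$

is nonzero.

As in [19], only one class is present near the boundary of the support. Condition C3 excludes just those problems for which $E_m=o(m^{-2/n})$ under every gauge, so that our definition of optimality is vacuous. It holds automatically if $f$ is constant near $T$ and at least two classes occur.

The *exponent* of a problem is

$$q=\sup\{s\in[0,2]:E_m(K)=O(m^{-s/n})\}.$$

By Lemma 1 it does not depend on $K$. Let $\mathscr F_q$ be the family of problems of exponent $q$ that satisfy C1–C3.

**Main Theorem.** *For $0\le q\le2$ and $K\in\mathscr K$, the following are equivalent.*

(i) *$K$ is asymptotically optimal for some problem in $\mathscr F_q$.*

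(ii) *$K$ embeds in $L_q$.*

(iii) *There is a uniform problem in $\mathscr F_q$, with $\eta$ continuous, such that for every compact $\mathscr C\subset\mathscr K\setminus\{K\}$ we have $R_m(K)<\inf_{J\in\mathscr C}R_m(J)$ for all large $m$.*

For the problem in (iii), the risk minimizers within any compact family containing $K$ converge to $K$. The facts in Section 2.1 give the following consequence.

**Corollary.** *A weighted $L^p$-metric, $0<p\le\infty$, is asymptotically optimal for some problem in $\mathscr F_q$ exactly in these cases:*

- *$q\le p\le2$;*
- *$p>2$, $n=2$ and $q\le1$;*
- *$p>2$, $n=3$ and $q=0$.*

*Every norm on $\mathbb R^n$ is asymptotically optimal for some problem satisfying C1–C3 if and only if $n\le3$.*

**Remark 1.** The optimal metric limits the speed of convergence. If the $L^1$-metric is optimal, then $E_m$ is not $O(m^{-s/n})$ for any $s>1$. If the $L^\infty$-metric is optimal in $\mathbb R^3$, then $E_m$ has no polynomial rate at all.

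**Remark 2.** If $K$ does not embed in $L_q$, the proof gives a single competitor $J$ that beats $K$ infinitely often on every rough problem in $\mathscr F_q$. The gauge $J$ can be chosen smooth, and it then induces the same classifier as a true metric. Indeed, $\|x+y\|_J\le\|x\|_J+\Lambda\|y\|_J$ for some $\Lambda\ge1$. Since $(1+\Lambda s)^{1/\Lambda}\le1+s^{1/\Lambda}$ on $[0,1]$, the function $\|\cdot\|_J^{1/\Lambda}$ is subadditive. When $K$ is a weighted $L^p$-metric with $1<p<\infty$, the competitor can instead be chosen to be a norm.

The words "infinitely often" cannot be replaced by "for all large $m$."

**Theorem 2.** *For each $0<q<2$ there is a single uniform problem in $\mathscr F_q$ such that, for every $K\in\mathscr K$, the conclusion of* (iii) *holds along an infinite sequence of sample sizes depending only on $K$.*

We next ask how much is lost by using only weighted Euclidean metrics. Define

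$$
\beta_n(q)=\frac{\int_{B_2}|x_1|^qdx}{\int_{B_q}|x_1|^qdx}
=\frac{n\,\Gamma(\frac n2)\Gamma(\frac{q+1}2)}{\sqrt\pi\,\Gamma(\frac{n+q}2)}\Bigl(\frac{V_{n,q}}{V_{n,2}}\Bigr)^{q/n}. \tag{9}
$$

**Theorem 3.** *Let $0<q<2$ and $K\in\mathscr K$. There is an ellipsoid $\mathcal E\in\mathscr K$ such that, for every problem in $\mathscr F_q$, every sequence $K_m\to K$ and every $\beta>\beta_n(q)$,*

$$E_m(\mathcal E)<\beta E_m(K_m)\quad\text{for infinitely many }m.$$

*The constant is sharp: for some problem in $\mathscr F_q$, every ellipsoid satisfies $\lim_m E_m(\mathcal E)/E_m(B_q)\ge\beta_n(q)$. Moreover,*

$$
\beta_n(q)\le\beta_\infty(q):=\lim_{n\to\infty}\beta_n(q)=\frac{eq\,\Gamma(\frac{q+1}2)}{\sqrt\pi}\Bigl(\frac{2\Gamma(1+1/q)}{\sqrt{\pi e}}\Bigr)^q.
$$

In particular, if the risk has a leading term $E_m(J)\sim c(J)m^{-q/n}$, then $\inf_{\mathcal E}c(\mathcal E)\le\beta_n(q)\inf_Jc(J)$.

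## 5. Numerical values

The table gives rounded values of $\beta_n(q)$.

| | $q=1/4$ | $q=1/2$ | $q=1$ | $q=3/2$ |
|---|---|---|---|---|
| $n=2$ | 1.042 | 1.035 | 1.016 | 1.004 |
| $n=12$ | 1.094 | 1.086 | 1.042 | 1.010 |
| $n=\infty$ | 1.107 | 1.099 | 1.050 | 1.013 |

The function $\beta_\infty$ tends to $1$ at both ends of $(0,2)$. Numerical evaluation puts its maximum at about $1.109$, near $q=0.3$. The column $q=1$ is attained by Example 2.

## 6. Conclusion

The Euclidean metric is the endpoint of a scale of possible optimal metrics, indexed by the rate of convergence of the risk. Away from that endpoint it need not be optimal, but it remains nearly so in the sense of Theorem 3.

Several questions are not settled here. The proofs use the quadratic identity (3) and do not cover votes among $k\ge3$ neighbors. Statement (iii) does not treat weight matrices that degenerate as $m$ grows. Finally, the competitor that defeats the $L^\infty$-metric is a metric, but we have not shown that it can be taken to be a norm.

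## APPENDIX A

**Lemmas.** The letters $c,C$ denote positive constants. All estimates are uniform as the gauges range over a compact subset of $\mathscr K$. The Fourier transform $\hat u$ is unitary. The directional moments

$$I_q(K,\theta)=\int_K\ell_q(|x\cdot\theta|)\,dx$$

are continuous in $(K,\theta)$. In asymptotic formulas, $f$ denotes a fixed smooth positive function that agrees with the mixture density near $T$ and is constant outside a compact set.

**Lemma 1.** *Assume C1 and C2.*

(a) *We have*

$$
E_m(K)=\frac12\iint\bigl|u(x+\tfrac t2z)-u(x-\tfrac t2z)\bigr|^2f(x)^2e^{-f(x)\|z\|_K^n}\,dz\,dx+O(t^2). \tag{10}
$$

(b) *If $u\in W^{1,2}$, then $E_m(K)=t^2\int_Kx^THx\,dx+o(t^2)$.*

(c) *The exponent equals $\sup\{s\in[0,2]:\int|\xi|^s|\hat u(\xi)|^2d\xi<\infty\}$.*

*Proof.* Only pairs $(X,X')=(x,y)$ with $x\in T$ or $y\in T$ contribute to (3). Fix a small $\delta>0$. If $|x-y|\ge\delta$, then $x+\|y-x\|_KK$ contains a Euclidean ball of fixed radius on which the density is at least $c$. For $x\in T$, center this ball at $x$. For $y\in T$, center it on the segment $[x,y]$ at distance $\delta/2$ from $y$, and use the uniform continuity of the gauge on bounded sets. Such pairs therefore have total probability at most $m(1-c)^{m-1}$.

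For the other pairs, put $\alpha=2/n$, $V=\|z\|_K^n$ and $\Sigma=\int_Kxx^Tdx$. By the symmetry of $K$,

$$\psi(x,r)=r^n\bigl[f(x)+\tfrac12r^2\operatorname{tr}(\Sigma\nabla^2f(x))+O(r^4)\bigr].$$

Substitution in (4) gives

$$
p_m=f(x)f(x+tz)e^{-fV}\Bigl[1-\tfrac12t^2V^{1+\alpha}\operatorname{tr}(\Sigma\nabla^2f)+t^n\bigl(fV-\tfrac12f^2V^2\bigr)\Bigr]+O(t^3e^{-c|z|^n}), \tag{11}
$$

where unmarked functions are evaluated at $x$. Using (11) for all $z$ introduces an exponentially small error.

Set $x=y-tz$ and integrate over $z$ to obtain the density of $X'$ at $y\in T$. The term of order $t$ is odd in $z$, and the displayed $t^n$ term integrates to $O(t^{n+1})$. For the rest, use

$$\int zz^TF(V)\,dz=(1+\alpha)\Sigma\int_0^\infty V^\alpha F(V)\,dV,\qquad\int_0^\infty V^\alpha fe^{-fV}dV=\Gamma(1+\alpha)f^{-\alpha}.$$

Up to $O(t^3)$ in $L^1(T)$, the density of $X'$ minus $f$ is then

$$
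\tfrac12t^2\Gamma(2+\alpha)\operatorname{tr}\bigl[\Sigma(f\nabla^2f^{-\alpha}-f^{-\alpha}\nabla^2f)\bigr]
=-\tfrac12t^2(1+\alpha)\Gamma(2+\alpha)\operatorname{tr}\bigl[\Sigma\nabla(f^{-\alpha}\nabla f)\bigr].
$$

Thus the second term of (3) is $O(t^2)$, and it supplies the second term of (8).

In the first term of (3), take the midpoint of the pair as the variable $x$. The density becomes $f(x)^2e^{-f(x)V}$, plus $t$ times an odd function of $z$, plus $O(t^2e^{-c|z|^n})$. The squared increment is even in $z$, so (a) follows.

If $u\in W^{1,2}$, then $(u(\cdot+tz)-u)/t$ converges in $L^2$ to $(z\cdot\nabla)u$ and has norm at most $C|z|$. Dominated convergence in (11) supplies the first term of (8). This proves (b).

Finally, the kernel in (10) lies between $c\mathbf 1_{\{|z|\le1\}}$ and $Ce^{-|z|}$. By Plancherel's theorem the integral is comparable to

$$G(t)=\int\min(1,t^2|\xi|^2)\,|\hat u|^2d\xi.$$

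This function is bounded and nondecreasing. For $0<s<2$, the integral $\int_0^\infty G(t)t^{-s-1}dt$ is a positive multiple of $\int|\xi|^s|\hat u|^2$, and $G(t)\le t^s\int|\xi|^s|\hat u|^2$. This proves (c). □

Define

$$\varphi_K(\xi)=\int(1-\cos\xi\cdot z)\,e^{-\|z\|_K^n}dz,\qquad\mathfrak D=\xi\cdot\nabla_\xi.$$

Let $\rho_K(\omega)=1/\|\omega\|_K$, and let $d\sigma_K=n^{-1}\rho_K^n\,d\omega$, a probability measure on $\mathbb S$.

**Lemma 2.** *For each $j\ge0$, the function $\mathfrak D^j\varphi_K(\xi)$ is continuous in $(K,\xi)$, and*

$$
|\mathfrak D^j\varphi_K(\xi)|\le C_j\min(|\xi|^2,1),\qquad|\mathfrak D^j(1-\varphi_K)(\xi)|\le C_j|\xi|^{-1/2}. \tag{12}
$$

*There are constants $k_q>0$, with $k_0=1$, such that for $\theta\in\mathbb S$,*

$$\int_0^\infty\varphi_K(s\theta)s^{-q-1}ds=k_qI_q(K,\theta)\qquad(0<q<2), \tag{13}$$

$$\int_0^\infty(\varphi_K-\varphi_J)(s\theta)\,s^{-1}ds=I_0(K,\theta)-I_0(J,\theta), \tag{14}$$

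$$(\mathfrak D^j\varphi_K)(s\theta)=2^jk_2I_2(K,\theta)s^2+O(s^4)\qquad(s\to0). \tag{15}$$

*Proof.* In polar coordinates,

$$1-\varphi_K(\xi)=\int\phi(\rho_K(\omega)\,\omega\cdot\xi)\,d\sigma_K(\omega),\qquad\phi(s)=\int_0^\infty\cos(sr)\,nr^{n-1}e^{-r^n}dr.$$

The function $\phi$ is smooth and even, and $\phi(0)=1$. By integration by parts, $(s\,d/ds)^j\phi$ is the cosine transform of a polynomial times $e^{-r^n}$. Hence it is $O(\min(1,|s|^{-1}))$. Since $|\omega\cdot\theta|^{-1/2}$ is integrable on $\mathbb S$, we obtain (12) and continuity.

Formula (15) follows from Taylor's theorem and (6). Formula (13) follows from (6), because $\int_0^\infty(1-\cos sy)s^{-q-1}ds$ is a positive multiple of $|y|^q$.

For (14), use Frullani's formula $\int_0^\infty(\phi(s)-\phi(as))\,ds/s=\log a$, in which the absolute integral is at most $C|\log a|$. Take $a=\rho_K(\omega)|\omega\cdot\theta|$ and integrate against $\sigma_K$. The right side becomes $I_0(K,\theta)+1/n$. Subtract the same identity for $J$. □

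The next lemma is a form of Gårding's inequality [6], with constants uniform over a family of weights. A *weight* is a nondecreasing function $W$ on $[1,\infty)$ with $W(1)=1$ and $W(r)/r^2$ nonincreasing. Put

$$\Omega(\xi)=W(1+|\xi|),\qquad\|u\|_\Omega^2=\int\Omega\,|\hat u|^2.$$

Fix a real $\chi\in C_c^\infty$ equal to $1$ on the convex hull of $T$. For a function $a(x,\xi)$ with $x$-support in $\operatorname{supp}\chi$, let $[a](\xi)=\|a(\cdot,\xi)\|_{C^{n+3}}$ and

$$
\tilde a(\zeta,\xi)=(2\pi)^{-n}\!\int a(x,\xi)e^{i\zeta\cdot x}dx,\qquad
Q[a]=\operatorname{Re}\iint\tilde a\Bigl(\xi_1-\xi_2,\frac{\xi_1+\xi_2}2\Bigr)\hat u(\xi_1)\cdot\overline{\hat u(\xi_2)}\,d\xi_1d\xi_2.
$$

**Lemma 3.** *Let $g$ be real, smooth, supported in $\operatorname{supp}\chi$ and nowhere zero on $T$. Let $M$ be positive and continuous on $\mathbb S$, extended homogeneously of degree zero. There are $\varepsilon_0,c,C>0$, independent of the weight, with the following property. If $\|u\|_\Omega<\infty$ and $[a-g^2\Omega M]\le\varepsilon_0\Omega+B$ for a constant $B\ge0$, then*

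$$Q[a]\ge c\|u\|_\Omega^2-C(1+B).$$

*Proof.* Every weight satisfies

$$\Omega(\xi+\zeta)\le\Omega(\xi)\Bigl(1+\frac{|\zeta|}{1+|\xi|}\Bigr)^2. \tag{16}$$

Write $\xi=(\xi_1+\xi_2)/2$. Then $\Omega(\xi)\le(\Omega(\xi_1)\Omega(\xi_2))^{1/2}(1+|\xi_1-\xi_2|)^2$, and Young's inequality gives

$$
\iint\frac{\Omega(\xi)\,|\hat u(\xi_1)||\hat u(\xi_2)|}{(1+|\xi_1-\xi_2|)^{n+3}}\,d\xi_1d\xi_2\le C\|u\|_\Omega^2. \tag{17}
$$

This also holds for $W\equiv1$. Put $b=\Omega M$. Since $|\tilde a(\zeta,\xi)|\le C[a](\xi)(1+|\zeta|)^{-n-3}$ for every $a$,

$$|Q[a]-Q[g^2b]|\le C\varepsilon_0\|u\|_\Omega^2+CB.$$

The form $\int b\,|\widehat{gu}|^2$ has kernel $\int b(\zeta)\tilde g(\xi_1-\zeta)\tilde g(\zeta-\xi_2)\,d\zeta$. The kernel of $Q[g^2b]$ is the same integral with $b(\xi)$ in place of $b(\zeta)$. For each $\delta>0$, uniformly over weights,

$$|b(\zeta)-b(\xi)|\le(\delta\,\Omega(\xi)+C_\delta)(1+|\zeta-\xi|)^3.$$

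For $|\zeta-\xi|\ge2\max M/\delta$, this follows from (16). For smaller $|\zeta-\xi|$ and large $|\xi|$, it follows from (16) and the uniform continuity of $M$ on $\mathbb S$. On the remaining bounded set, $b$ is bounded independently of $W$.

Since $\tilde g$ decays rapidly, (17) now gives

$$Q[g^2b]\ge(\min M)\|gu\|_\Omega^2-C\delta\|u\|_\Omega^2-C'_\delta.$$

Choose $g_1\in C_c^\infty$ with $g_1g=1$ on $T$. By (16) and Young's inequality, $\|u\|_\Omega=\|g_1gu\|_\Omega\le C\|gu\|_\Omega$. Taking $\delta$ and $\varepsilon_0$ small completes the proof. □

The following lemma is essentially due to [7, 15, 20]. We give a separation argument that needs no smoothness.

**Lemma 4.** *If $K$ does not embed in $L_q$, there is a smooth $J\in\mathscr K$ with $I_q(J,\theta)<I_q(K,\theta)$ for all $\theta\in\mathbb S$. If $K$ is a linear image of $B_p$ with $1<p<\infty$, there is also a convex $J$ with this property.*

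*Proof.* Let $F_\theta(\omega)=\ell_q(\rho_K(\omega)|\omega\cdot\theta|)$, and let $\bar F_\theta$ be $F_\theta$ minus its $\sigma_K$-mean. The map $\theta\mapsto\bar F_\theta$ is continuous into $L^2(\sigma_K)$. Hence the mixtures $\int\bar F_\theta\,d\nu(\theta)$ form a compact convex set.

If this set contained $0$, then (2) would hold almost everywhere. For $q>0$ it would hold everywhere by continuity. For $q=0$, average over balls shrinking to a point $x\neq0$. The average of $\log|y\cdot\theta|$ lies between $\log|x\cdot\theta|-C$ and $C$, and it tends to $\log|x\cdot\theta|$. Fatou's lemma makes this limit $\nu$-integrable, and dominated convergence again gives (2) everywhere.

The set therefore omits $0$. By separation and density, there is a smooth even $h$ with $\int h\,d\sigma_K=0$ and $\int hF_\theta\,d\sigma_K\le-1$ for all $\theta$. Define $J$ by $\rho_J^n=(1+\varepsilon h)\rho_K^n$. Then $\operatorname{vol}J=1$, and polar coordinates give

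$$I_q(J,\theta)=I_q(K,\theta)+\varepsilon\int hF_\theta\,d\sigma_K+O(\varepsilon^2)$$

uniformly in $\theta$. The required inequality holds for small $\varepsilon$, and it persists when $J$ is approximated by smooth gauges.

If $K$ is a linear image of $B_p$ with $1<p<\infty$, its boundary is smooth and positively curved over an open set of directions of full measure. Choose $h$ with compact support in that set. Then $J$ is convex for small $\varepsilon$. □

The last lemma follows Ball's method [2].

**Lemma 5.** *For $0<q<2$ and $K\in\mathscr K$, there is an ellipsoid $\mathcal E\in\mathscr K$ with $I_q(\mathcal E,\theta)\le\beta_n(q)I_q(K,\theta)$ for all $\theta$.*

*Proof.* Consider the symmetric convex body

$$G=\{y:y\cdot\theta\le I_q(K,\theta)^{1/q}\text{ for all }\theta\in\mathbb S\}.$$

It transforms with $K$ under volume-preserving linear maps. We may therefore assume that its inscribed ellipsoid of maximal volume is a ball, of radius $r$. Then $I_q(K,\theta)\ge r^q$ on $\mathbb S$.

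John's theorem [2, Lemma 3] gives contact points $r\theta_i\in\partial G$ and numbers $c_i>0$ with $\sum c_i\theta_i\theta_i^T=\mathrm{Id}$ and $\sum c_i=n$. Some constraint defining $G$ is active at $r\theta_i$, and it can only be the one with $\theta=\theta_i$. Thus $I_q(K,\theta_i)=r^q$.

For such $\theta_i$ and $c_i$, the Brascamp–Lieb inequality [2, Lemma 5] states that $\int\prod F(x\cdot\theta_i)^{c_i}dx\le(\int F)^n$ for integrable $F\ge0$. Put $N(x)^q=\sum c_i|x\cdot\theta_i|^q$ and take $F(s)=e^{-|s|^q}$. This gives $\operatorname{vol}\{N\le1\}\le V_{n,q}$. By (7),

$$nr^q=\int_KN^q\ge\frac n{n+q}V_{n,q}^{-q/n}=n\int_{B_q}|x_1|^qdx.$$

So $\mathcal E=B_2$ has the required property in this position. □

## APPENDIX B

**Proof of the Main Theorem.** The implication (iii) ⇒ (i) is immediate. For (i) ⇒ (ii) we use the following comparison. Its proof shows that a problem violating the conclusion would be smoother than its exponent allows.

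**Proposition.** *Consider a rough problem in $\mathscr F_q$. Let $K_m\to K$, let $J\in\mathscr K$, and let $\beta>0$, with $\beta=1$ if $q=0$. If $I_q(J,\theta)<\beta I_q(K,\theta)$ for all $\theta\in\mathbb S$, then*

$$\limsup_{m\to\infty}m^{2/n}\bigl(\beta E_m(K_m)-E_m(J)\bigr)=+\infty.$$

*Proof.* Expand the square in (10). The two diagonal terms together give $\int f|u|^2+O(t^2)$. The cross term vanishes unless $x$ lies in the convex hull of $T$, so we may insert the factor $\chi(x)^2$. For real smooth $b$ supported in $\operatorname{supp}\chi$, Fourier inversion gives

$$\int b(x)\,u(x+\tfrac12z)\cdot u(x-\tfrac12z)\,dx=Q[b(x)\cos(\xi\cdot z)].$$

It follows that $E_m(K)=Q[\chi^2f\,\varphi_K(tf^{-1/n}\xi)]+O(t^2)$. Define

$$\Delta_m=\beta\varphi_{K_m}-\varphi_J,\qquad\Delta=\beta\varphi_K-\varphi_J,\qquad a_m=\chi^2f\,\Delta_m\bigl((mf)^{-1/n}\xi\bigr).$$

Suppose that the conclusion fails. Then

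$$Q[a_m]\le Cm^{-2/n}\qquad\text{for all }m. \tag{18}$$

We sum these inequalities with positive coefficients $w_m$. Let $\varepsilon>0$ be small and let $\tau\ge1$. If $q<2$, take

$$W(r)=\min\bigl(r^{q+\varepsilon},\,\tau r^{\max(q-\varepsilon,0)}\bigr),\qquad w_m=\frac{W(m^{1/n})}{nm}.$$

If $q=2$, take

$$W(r)=r^{2-\varepsilon},\qquad w_m=\frac{\varepsilon\,W(m^{1/n})}{nm}.$$

In both cases $W$ is a weight, $\|u\|_\Omega<\infty$ by Lemma 1(c), and $\sum w_mm^{-2/n}\le C$. Here and below, constants do not depend on $\varepsilon$ or $\tau$. Put

$$A(\xi)=\sum_mw_m\Delta_m(m^{-1/n}\xi),\qquad M(\theta)=k_q\bigl(\beta I_q(K,\theta)-I_q(J,\theta)\bigr)>0.$$

We claim that for each $j\ge0$, with $0^0=1$,

$$
\frac{(\mathfrak D^jA)(r\theta)}{W(r)}\longrightarrow q^jM(\theta)\qquad\text{as }(\varepsilon,r)\to(0,\infty), \tag{19}
$$

uniformly in $\theta$ and $\tau$.

Let $\mu(s)=\min(s^2,1)$ if $q>0$, and $\mu(s)=\min(s^2,s^{-1/2})$ if $q=0$. By (12), $|\mathfrak D^j\Delta_m(\xi)|\le C_j\mu(|\xi|)$; for $q=0$ this uses $\beta=1$. For $r\ge1$ put $s_m=rm^{-1/n}$. Then

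$$\frac{W(m^{1/n})}{W(r)}=s_m^{-q}e^{\vartheta_m\varepsilon|\log s_m|},\qquad|\vartheta_m|\le1.$$

The measure with mass $1/(nm)$ at $s_m$ gives uniformly bounded mass to each dyadic interval. As $r\to\infty$, it converges vaguely on $(0,\infty)$ to $ds/s$.

Suppose $q<2$. For small $\varepsilon$, the function $\mu(s)s^{-q}e^{\varepsilon|\log s|}$ is at most $\min(s,1/s)^c$. So the terms with very large or very small $s_m$ are uniformly negligible. On the remaining terms $m\to\infty$, and $\mathfrak D^j\Delta_m\to\mathfrak D^j\Delta$ locally uniformly. The limit in (19) is therefore

$$\int_0^\infty(\mathfrak D^j\Delta)(s\theta)\,s^{-q-1}ds=q^jM(\theta),$$

by integration by parts and (13) or (14).

Suppose $q=2$, and fix a small $s_0>0$. The terms with $s_m>s_0$ contribute $O(\varepsilon)$, with a constant depending on $s_0$. For the others, (15) gives

$$(\mathfrak D^j\Delta_m)(s_m\theta)=s_m^2\bigl(2^jM(\theta)+O(s_0^2)+o(1)\bigr)\qquad(r\to\infty).$$

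Also $\varepsilon\sum_{s_m\le s_0}s_m^\varepsilon/(nm)\to1$. Letting $s_0\to0$ proves (19).

In both cases the same bounds give $\sum_m w_m\mu(m^{-1/n}|\xi|)\le C\Omega(\xi)$ for $|\xi|\ge1$. For $|\xi|\le1$ this follows from $\sum w_mm^{-2/n}\le C$. Each $x$-derivative of $a_m$ is a combination of the $\mathfrak D^j\Delta_m$ with bounded coefficients. Hence

$$\sum_mw_m[a_m]\le C\Omega. \tag{20}$$

Let $a=\sum w_ma_m=\chi^2fA(f^{-1/n}\xi)$. By (17) and (20) we may sum (18) term by term, obtaining $Q[a]\le C$.

On the other hand, $\partial_\lambda^jA(e^\lambda\xi)=(\mathfrak D^jA)(e^\lambda\xi)$. Moreover $W(e^\lambda r)/W(1+r)\to e^{q\lambda}$ in the limit of (19), uniformly for bounded $\lambda$. Take $\lambda=-n^{-1}\log f(x)$ and $g=\chi f^{(1-q/n)/2}$. Then (19) and the chain rule show that

$$[a-g^2\Omega M](\xi)\le\varepsilon_0\,\Omega(\xi)$$

for all sufficiently small $\varepsilon$ and all $|\xi|\ge r_0$, with $r_0$ fixed. For $|\xi|\le r_0$, the left side is bounded by a constant, by (20). Lemma 3 now yields $\|u\|_\Omega\le C$.

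If $q<2$, fix $\varepsilon$ and let $\tau\to\infty$. We obtain $\int|\xi|^{q+\varepsilon}|\hat u|^2<\infty$, contrary to Lemma 1(c). If $q=2$, let $\varepsilon\to0$. We obtain $u\in W^{1,2}$, contrary to roughness. □

*Proof of* (i) ⇒ (ii). For a rough problem, combine Lemma 4 with the Proposition, taking $\beta=1$.

Otherwise $q=2$, and by Lemma 1(b) the gauge $K$ minimizes $\int_Jx^THx\,dx$ over $J\in\mathscr K$. If $H$ had a negative eigenvalue, long ellipsoids would make the infimum $-\infty$. If $H$ were positive semidefinite and singular, the infimum would be $0$, and it would not be attained because $H\ne0$. So $H$ is positive definite, and (7) shows that $K$ is an ellipsoid.

*Proof of* (ii) ⇒ (iii). For $q=2$, use Example 1. Let $q<2$, and let $\nu$ be as in (2). We construct a series of Weierstrass type whose frequency directions are distributed according to $\nu$.

Divide the positive integers into the blocks $i^{3/2}\le j<(i+1)^{3/2}$. Their lengths tend to infinity, while the oscillation of $\sqrt j$ on a block tends to zero. Choose $\theta_j\in\mathbb S$ so that their empirical distribution over the $i$th block converges weakly to $\nu$.

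Let $\kappa=1/2$ if $q>0$, and $\kappa=3$ if $q=0$. Set $\xi_0=0$, $b_0=1/2$ and

$$\xi_{\pm j}=\pm e^{\sqrt j}\theta_j,\qquad b_{\pm j}=\delta j^{-\kappa/2}e^{-q\sqrt j/2}\qquad(j\ge1).$$

Choose $\delta>0$ so that $\sum_{j\ne0}b_j\le1/2$. Fix a nonzero smooth $\chi_0$, with $0\le\chi_0\le1$ and compact support in the open unit cube. Then

$$\eta(x)=\chi_0(x)\sum_{j\in\mathbb Z}b_je^{i\xi_j\cdot x}$$

is continuous and takes values in $[0,1]$.

Since $\chi_0(x+z/2)\chi_0(x-z/2)=\chi_0(x)^2+O(|z|^2)$ in $L^1(dx)$, symmetrizing in $z$ gives

$$\gamma(z)=2\sum_{j,k}b_jb_k\bigl(1-\cos\tfrac12(\xi_j+\xi_k)\cdot z\bigr)\int\chi_0^2\,e^{i(\xi_j-\xi_k)\cdot x}dx+O(|z|^2).$$

The gaps satisfy $e^{\sqrt j}-e^{\sqrt{j-1}}\ge ce^{\sqrt j/2}$. Hence $|\xi_j+\xi_k|\le C|\xi_j-\xi_k|^2$ whenever $j\ne k$. The Fourier transform of $\chi_0^2$ decays rapidly and $\sum b_j<\infty$, so the terms with $j\ne k$ total $O(|z|^2)$. By (5),

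$$E_m(J)=4\|\chi_0\|_2^2\sum_{j\ge1}b_j^2\,\varphi_J(t\xi_j)+O(t^2).$$

Put $\lambda=\log(1/t)$ and $y_j=\sqrt j-\lambda$. The $j$th term of the sum is

$$\delta^2t^q\lambda^{-2\kappa}\,(\lambda/\sqrt j)^{2\kappa}\,e^{-qy_j}\varphi_J(e^{y_j}\theta_j).$$

By the choice of blocks, the measure with mass $1/(2\lambda)$ at each point $(y_j,\theta_j)$ converges vaguely to $dy\,d\nu(\theta)$. Its mass on $[y,y+1]\times\mathbb S$ is at most $C(1+|y|)$. The ratio $\lambda/\sqrt j$ is at most $1+|y_j|$, and it tends to $1$ for bounded $y_j$.

If $q>0$, then $e^{-qy}\varphi_J(e^y\theta)$ decays exponentially in $|y|$ by (12), so we may pass to the limit. Formulas (13) and (2) give

$$E_m(J)=c\,m^{-q/n}\Bigl(\int_J\|x\|_K^q\,dx+o(1)\Bigr). \tag{21}$$

If $q=0$, the same argument applies to $\varphi_J-\varphi_K$, and (14) gives

$$E_m(J)-E_m(K)=\frac c{(\log m)^5}\Bigl(\int_J\log\|x\|_K\,dx-\int_K\log\|x\|_K\,dx+o(1)\Bigr). \tag{22}$$

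Here $c>0$ does not depend on $J$, and both limits are uniform on compact families. Together with Lemma 1, they show that the problem has exponent $q$ and is rough. Finally, the gap in (7) is continuous in $J$, so it is bounded away from zero on $\mathscr C$. This proves (iii). □

## APPENDIX C

**Proof of Theorem 2.** Let $K^{(i)}$ be a sequence having every element of $\mathscr K$ as a limit point, and put $F_i(z)=\|z\|_{K^{(i)}}^{1-n}$. We use the fact that $F_i$ is a positive definite distribution for every gauge [11, Corollary 1]. Explicitly, its convolution with a Gaussian density of variance $\delta^2$ is a positive multiple of

$$\int_{\mathbb S}F_i(\omega)\exp\Bigl(-\frac{|z|^2-(z\cdot\omega)^2}{2\delta^2}\Bigr)d\omega.$$

This is the Fourier transform of a finite positive measure. As $\delta\to0$, the convolutions converge to $F_i$ in $\mathscr L=L^1(e^{-|z|}dz)$.

Discretizing the measure gives a finite sum $\sum_ja_{ij}^2\cos(\xi_{ij}\cdot z)$ within $1/i$ of $F_i$ in $\mathscr L$. We may take the frequencies $\pm\xi_{ij}$ to be distinct and nonzero. Put $h_i(x)=\sum_ja_{ij}\cos(\xi_{ij}\cdot x)$. With $\chi_0$ as in Appendix B, let

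$$\eta(x)=\chi_0(x)\Bigl(\frac12+\sum_it_i^{q/2}h_i(x/t_i)\Bigr),\qquad t_i=m_i^{-1/n},$$

where the integers $m_i$ are chosen inductively.

Consider the normalized increment $t_i^{-q/2}(\eta(\cdot+t_iz)-\eta)$ in $L^2$. The constant term and the terms preceding the $i$th contribute $O(t_i^{1-q/2}|z|)$, with a constant fixed before $m_i$ is chosen. The later terms can be made uniformly as small as we wish. By the Riemann–Lebesgue lemma, the squared norm of the $i$th contribution converges boundedly, as $t_i\to0$, to

$$\|\chi_0\|_2^2\sum_ja_{ij}^2(1-\cos\xi_{ij}\cdot z).$$

Hence, if the $m_i$ grow fast enough, then $0\le\eta\le1$ and there are constants $c_i$ with

$$t_i^{-q}\gamma(t_iz)=c_i-\|\chi_0\|_2^2F_i(z)+o(1)\qquad\text{in }\mathscr L.$$

We may also arrange that $\sum_it_i^\varepsilon\|h_i\|_{C^1}<\infty$ for every $\varepsilon>0$. Then $\eta$ is Hölder continuous of every order below $q/2$, and by (5) the exponent is at least $q$.

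Given $K$, pass to a subsequence on which $K^{(i)}\to K$. By (5) and (6),

$$t_i^{-q}\bigl(R_{m_i}(J)-R_{m_i}(K)\bigr)\longrightarrow\|\chi_0\|_2^2\,\Gamma(1+1/n)\Bigl(\int_K\|x\|_K^{1-n}dx-\int_J\|x\|_K^{1-n}dx\Bigr),$$

uniformly on compact families. By (7), the limit is positive for $J\ne K$. This proves the required inequalities, and it also shows that the exponent is at most $q$. □

**Proof of Theorem 3.** Every problem with $q<2$ is rough, so the first assertion follows from Lemma 5 and the Proposition.

For sharpness, take the problem in (21) with $K=B_q$. Let $\mathcal E=AB_2$ with $\det A=1$, and let $A_1,\dots,A_n$ be the rows of $A$. Then

$$\lim_m\frac{E_m(\mathcal E)}{E_m(B_q)}=\frac{\beta_n(q)}n\sum_i|A_i|^q\ge\beta_n(q),$$

by the arithmetic–geometric mean inequality and Hadamard's inequality.

For the last assertion, put $x=n/2\ge1$, $s=q/2$ and $\Lambda(y)=\log\Gamma(1+y)-y\log y+y$. With $\beta_\infty$ given by the stated formula, (9) becomes

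$$\log\frac{\beta_n(q)}{\beta_\infty(q)}=\log\frac{x^s\Gamma(x)}{\Gamma(x+s)}-\frac sx\bigl(\Lambda(x/s)-\Lambda(x)\bigr).$$

This tends to zero as $n\to\infty$, by Stirling's formula. Next,

$$\Lambda'(y)=\int_0^\infty\Bigl(\frac1r-\frac1{e^r-1}\Bigr)e^{-yr}dr,$$

and the expression in parentheses decreases in $r$. So $y\Lambda'(y)$ is increasing, and $\Lambda(x/s)-\Lambda(x)\ge x\Lambda'(x)\log(1/s)$. It therefore suffices to show that

$$G(s)=\Lambda'(x)\,s\log\frac1s-\log\frac{x^s\Gamma(x)}{\Gamma(x+s)}\ge0\qquad(0<s\le1).$$

We have $G(0+)=G(1)=G'(1)=0$. Also

$$sG''(s)=-\Lambda'(x)+\sum_{j\ge0}\frac s{(x+s+j)^2}$$

is increasing on $(0,1]$. Thus $G$ is concave on some interval $[0,s_0]$ and convex on $[s_0,1]$. The conditions at $1$ give $G\ge0$ on $[s_0,1]$, and concavity then gives $G\ge0$ on $[0,s_0]$. □
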